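# Short proofs of indexability for bidirectional restless bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Glazebrook, Hodge, and Kirkbride proved that a finite-state bidirectional restless bandit with skip-free passive deterioration is indexable under average costs, provided that its rate of resource consumption does not rise as the active set of a monotone policy shrinks. Under a further monotonicity condition they identified the index. We give a short proof of this theorem under the original hypotheses. It rests on one observation: every stationary policy, started from the lowest of its cheapest initial states, behaves exactly like a monotone policy. No ergodicity assumption, decomposition into recurrent classes, or dynamic programming is needed. We also give a short renewal proof of the same authors' index theorem for inventory replenishment, under their conditions on order costs and lost sales penalties.

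*Keywords:* Indexability; inventory management; minimum principle; monotone policy; restless bandit; Whittle index

2020 Mathematics Subject Classification: Primary 90C40; Secondary 90B05

## 1. Introduction

Whittle [13] carried the index approach of Gittins [6] over to *restless bandits*, projects whose states change even when they receive no attention. His index is the charge for activation at which it ceases to pay to activate a project in a given state. It is defined when the project is *indexable*, meaning that a rising charge can only enlarge the set of states in which the project is left passive. Niño-Mora [10] surveys methods for checking this property, and Akbarzadeh and Mahajan [1] give sufficient conditions under discounted costs.

Glazebrook *et al.* [7], building on [8], studied average cost *bidirectional* projects, which deteriorate by at most one step at a time when passive and improve when active. Activation consumes a state-dependent amount of resource. Their main result [7, Theorem 1] gives conditions for indexability and a formula for the index. Most of the work lies in showing that some monotone policy is optimal from every initial state. The obstacle is that a competing policy may have many recurrent classes. They determine the communicating classes of monotone policies, cut an arbitrary policy into blocks, follow the project between the blocks in several cases, and average over the classes in which it may be trapped.

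The closest later work known to us is that of Larrañaga *et al.* [9] on birth-and-death projects and of Ayesta *et al.* [4, Propositions 1–3]. The latter obtain continuous-time counterparts of the theorem. They compare steady-state costs of ergodic policies, so the obstacle just described is excluded by assumption. Their indexability criterion also requires strict monotonicity. We know of no earlier proof of the full theorem other than that in [7].

These results all rest on the fact that the project cannot climb past a state in which it is activated, and so does our proof. What we add is to apply this fact *inside the set of initial states from which the given policy is cheapest*. That set is closed, by the elementary minimum principle for harmonic functions. One short paragraph then deals with all policies at once, and recurrence, absorption probabilities, and stationary distributions never have to be considered. The remaining step is the standard comparison of minimisers, as in Topkis [12].

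Section 2 gives the definitions and Section 3 contains the complete proof of the main theorem. Section 4 is independent of Section 3. It treats the other principal result of [7], their Theorem 5, on inventories whose depletion is not skip-free. As in both original theorems, state spaces are finite throughout.

## 2. Projects, average costs, and indexability

A project $P$ has a finite state space $\Omega$ and two actions, $a$ (active) and $b$ (passive). These have transition matrices $p^a,p^b$ and one-step costs $C^a,C^b$. Activation in state $x$ consumes $R(x)\ge 0$ units of resource. As in [7], a *policy* is a map $\pi:\Omega\to\{a,b\}$.

Write $p^\pi$ for the transition matrix of $\pi$, and $C^\pi(y)$ and $R^\pi(y)$ for its long-run average cost and resource consumption from initial state $y$. A policy is *optimal for $P(W)$*, the problem with resource charge $W$, if it minimises $C^\pi(y)+WR^\pi(y)$ for every $y\in\Omega$.

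**Definition 1.** Project $P$ is *indexable* if there are policies $\pi(W)$, $W\in\mathbb R$, optimal for $P(W)$, whose passive sets are nondecreasing in $W$. The related *index function* is
$$W(x)=\inf\{W;\ \pi(W)\text{ is passive in }x\},\qquad \inf\varnothing=\infty.$$
The project is *strictly indexable* if it has an index function which is finite and one-to-one. For (strict) indexability *over $\mathbb R^+$*, only charges $W\ge0$ are considered, and several states may share the index value $0$.

For any $c:\Omega\to\mathbb R$, the long-run average
$$g=\lim_{T\to\infty}T^{-1}\sum_{t<T}(p^\pi)^tc$$
exists because $\Omega$ is finite [11, Appendix A]. Shifting the sum by one term gives $g=p^\pi g$. An average of values of $g$ can equal $\min g$ only if every value with positive weight does, and likewise for $\max g$. This is the *minimum principle*:

> The set of states where a long-run average is least is closed under $\pi$, and so is the set where it is greatest.

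Here *closed* means that the project cannot leave the set.

## 3. Monotone policies and indexability for bidirectional projects

Let $\Omega=\{0,1,\dots,N\}$.

**Definition 2.** Project $P$ is *descendant* if

* (D1) $p^a(x,y)=0$ for $y>x$, and $p^a(x,x)<1$ for $x>0$;
* (D2) $p^b(x,y)=0$ for $y>x+1$, and $p^b(x,x+1)>0$ for $x<N$.

For $0\le x\le N+1$, let $x^{\mathrm D}$ be the *monotone policy* which is passive exactly in the states below $x$.

### 3.1. A best monotone policy solves $P(W)$

**Proposition 1.** *Let $P$ be descendant.*

(i) *The average cost and resource consumption of $x^{\mathrm D}$ do not depend on the initial state. Denote them by $C^x$ and $R^x$.*

(ii) *If $x$ minimises $f_W(x):=C^x+WR^x$ over $0\le x\le N+1$, then $x^{\mathrm D}$ is optimal for $P(W)$.*

*Proof.* (i) Put $m=\min(x,N)$. Under $x^{\mathrm D}$ the project can move down from any state above $m$, and up by one from any state below $m$. Hence every nonempty closed set contains $m$. By the minimum principle, each long-run average attains both its least and its greatest value at $m$, and so is constant.

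(ii) Take any policy $\pi$, and let $S$ be the closed set on which $C^\pi+WR^\pi$ is least. Let $z$ be the lowest state of $S$ in which $\pi$ is active, with $z=N+1$ if there is none. Start the project under $\pi$ from $\min S\le z$. It stays in $S$. It never passes above $z$, because its only upward moves are passive steps of size one. Thus $\pi$ agrees with $z^{\mathrm D}$ in every state visited, and
$$\min_{y\in\Omega}\{C^\pi(y)+WR^\pi(y)\}=f_W(z)\ge f_W(x).\qquad\square$$

### 3.2. Conditions for (strict) indexability and the index function

The following is [7, Theorem 1].

**Theorem 1.** *Let $P$ be descendant, with $R^x$ nonincreasing over $0\le x\le N+1$.*

(i) *Project $P$ is indexable.*

(ii) *If, in addition,*
$$W^{\mathrm D}(x):=\frac{C^{x+1}-C^x}{R^x-R^{x+1}},\qquad 0\le x\le N,$$
*is finite and strictly increasing, then $P$ is strictly indexable with index function $W^{\mathrm D}$.*

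*Proof.* Let $x_W$ be the largest minimiser of $f_W$. By Proposition 1, $\pi(W):=x_W^{\mathrm D}$ is optimal. It is passive in $x$ if and only if some $z>x$ has $f_W(z)\le f_W(y)$ for all $y\le x$, that is,
$$C^z-C^y\le W(R^y-R^z)\qquad\text{for all }y\le x.\tag{1}$$
Since $R^y\ge R^z$, these inequalities remain true when $W$ increases. This proves (i).

In (ii), finiteness gives $R^x>R^{x+1}$, and
$$f_W(x+1)-f_W(x)=(R^x-R^{x+1})\{W^{\mathrm D}(x)-W\}.\tag{2}$$
These increments are nonpositive on the initial segment $\{x;\ W^{\mathrm D}(x)\le W\}$ and positive after it. Hence $x<x_W$ if and only if $W\ge W^{\mathrm D}(x)$. The index function is therefore $W^{\mathrm D}$, which is finite and one-to-one. $\square$

This completes the proof of the main theorem. Its version for *ascendant* projects [7, Theorem 2] is the same statement after the relabelling $x\mapsto N-x$. The following remarks are not needed for the proof.

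**Remark 1.** The restriction to $S$ matters. Let $N=3$, with deterministic moves $x\to\min(x+1,3)$ when passive and $x\to\max(x-1,0)$ when active. Take $W=0$, and let either action cost $2$ in states $0,1$ and $1$ in states $2,3$. The policy which is active exactly in $1$ and $3$ has two recurrent classes, and its cost rate from state $2$ is $1$. Its lowest active state yields the policy $1^{\mathrm D}$, whose cost rate is $2$. Our proof uses $S=\{2,3\}$ and selects $3^{\mathrm D}$, whose cost rate is $1$.

**Remark 2.** The index in Theorem 1(ii) does not depend on the family of optimal policies chosen. For an optimal policy we have $S=\Omega$, so its lowest active state ($N+1$ if there is none) minimises $f_W$. By (2), the unique minimiser is $x$ for $W$ just below $W^{\mathrm D}(x)$, and $x+1$ for $W$ just above it. Every family in Definition 1 therefore turns passive in $x$ at $W^{\mathrm D}(x)$.

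**Remark 3.** If $R^x$ is strictly decreasing, then (1) gives the index of our family whether or not $W^{\mathrm D}$ is monotone:
$$W(x)=\min_{z>x}\,\max_{y\le x}\frac{C^z-C^y}{R^y-R^z}.$$
This is the familiar min–max expression for the slopes of a greatest convex minorant. It can be used in place of the recursion in [7, Algorithm 1].

## 4. Beyond skip-free dynamics: inventory replenishment

We now consider the inventory model of [7, Section 4.2], which develops that of Archibald *et al.* [2]. The original proof of its index theorem uses value iteration to obtain monotone policies, shows that their resource rates are monotone, and then computes a ratio of differences. We obtain the optimal policy and the index together from one renewal inequality.

The device is classical in replacement theory: replace when the running cost exceeds the optimal average cost. See Berg [5] and Aven and Bergman [3]. We also follow [7] in charging for stock as demand is met.

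### 4.1. The model and its index

Let $M,N$ be positive integers, $L=M+N$, and $\Omega=\{0,\dots,L\}$. Daily demands $D_1,D_2,\dots$ are independent copies of a random variable $D$ with support $\{0,1,2,\dots\}$ and finite mean $\lambda$.

Activation in state $x$ raises the level to $z=L$, costs $K+C(L-x)$, and consumes $R_1+R_2(L-x)$ units of resource. The passive action leaves the level at $z=x$. In either case the next state is $(z-D)^+$, and the day's shortage cost is $\mathbb E\{\Phi(z-D)-\Phi(z)\}$, where
$$\Phi(x)=b(M-x)^++(l-b)(-x)^+.$$
In this section $b$ denotes the backorder cost, and $l$ is the lost sales penalty. The constants $K,C,b,l$ are positive, while $R_1,R_2$ are nonnegative and not both zero. Put $d=l-b-C$.

Let $Y(t)=L-D_1-\dots-D_t$. For $1\le y\le L$, let $u(y)=\sum_{t\ge0}\mathbb P\{Y(t)=y\}$. These numbers are finite, and $u(L)\ge1$. For $j\in\{0,M\}$ and $x\in\Omega$, define
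$$h_j(x)=\mathbb E[(j-x+D)^+-(j-x)^+]=\mathbb E[\{D-(x-j)^+\}^+],$$
$$B_j(x)=\sum_{y=1}^Lu(y)\{h_j(x)-h_j(y)\}^+.$$
The functions $h_M$ and $B_M$ are nonincreasing. Since $D$ has unbounded support, $h_0$ and $B_0$ are strictly decreasing. The candidate index is
$$W^{\mathrm A}(x)=\frac{dB_0(x)+bB_M(x)-K}{R_1+R_2B_0(x)}.\tag{3}$$
The denominator vanishes only if $R_1=0$ and $x=L$. The numerator is then $-K$, and we read (3) as $-\infty$.

To recognise (3) as the index of [7], let $\tau_x=\min\{t\ge1;\ Y(t)\le x\}$. The nondecreasing process $\{j-Y(t)\}^+$ starts at $0$ and has conditional mean increments $h_j(Y(t))$. Therefore
$$B_j(x)=\mathbb E\sum_{t<\tau_x}\{h_j(x)-h_j(Y(t))\}=h_j(x)\,\mathbb E\tau_x-\mathbb E[\{j-Y(\tau_x)\}^+].$$
Wald's identity gives $\lambda\,\mathbb E\tau_x=L-\mathbb EY(\tau_x)$. It follows that $B_M(x)=N$ for $x\le M$. It also follows that $\lambda B_0$, and $\lambda B_M$ for $x\ge M$, are the functions called $\beta$ and $\beta_M$ in [7]. Thus (3) is their equation (54).

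### 4.2. Strict indexability over $\mathbb R^+$

The following is [7, Theorem 5].

**Theorem 2.** *If $K>bN$ and $l>C+b$, then the inventory project is strictly indexable over $\mathbb R^+$, with index function $\{W^{\mathrm A}(x)\}^+$.*

*Proof.* Since $B_M\le N$, the function $\kappa=K-bB_M$ is positive, and it is nondecreasing. The ratio $(dB_0-\kappa)/(R_1+R_2B_0)$ increases strictly with $B_0$ and decreases with $\kappa$. Hence $W^{\mathrm A}$ is strictly decreasing. Also, $W^{\mathrm A}<d/R_2$ when $R_2>0$. It remains to show that, for each $W\ge0$, the policy $\pi(W)$ which is active exactly where $W^{\mathrm A}(x)>W$ is optimal.

Suppose first that $WR_2\le d$. The state is bounded, so under any policy stock is supplied and depleted at the same long-run rate. The mean depletion on a day at level $z$ is $\mathbb E\min(z,D)=\lambda-h_0(z)$. All cost rates in $P(W)$ are therefore unchanged if we charge $k=K+WR_1>0$ for each replenishment and
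$$c(z)=(C+WR_2)\lambda+(d-WR_2)h_0(z)+bh_M(z)$$
for each day at level $z$. The function $c$ is nonincreasing. Put
$$F(s)=\sum_{y=1}^Lu(y)\{s-c(y)\}^+.$$
This is zero for $s\le c(L)$, and thereafter increases strictly and continuously to infinity. So there is a unique $\gamma>c(L)$ with $F(\gamma)=k$. Since $h_0$ and $h_M$ are nonincreasing and have nonnegative coefficients in $c$, we have $F(c(x))=(d-WR_2)B_0(x)+bB_M(x)$. Hence
$$c(x)>\gamma\iff F(c(x))>k\iff W^{\mathrm A}(x)>W.\tag{4}$$

A policy which is passive in $0$ is eventually absorbed there, because $\mathbb P(D\ge L)>0$. Its cost rate is $c(0)$.

A policy which is active in $0$ replenishes within finite mean time from any initial state, and regenerates at each replenishment. The levels during one cycle are $Y(0),\dots,Y(\tau-1)$ for a stopping time $1\le\tau\le\tau_0$. They lie in $\{1,\dots,L\}$, so
$$\mathbb E\sum_{t<\tau}\{\gamma-c(Y(t))\}\le F(\gamma)=k.\tag{5}$$
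By the renewal-reward theorem the cost rate is $\{k+\mathbb E\sum_{t<\tau}c(Y(t))\}/\mathbb E\tau$, which by (5) is at least $\gamma$.

Thus no policy has a cost rate below $\min\{c(0),\gamma\}$, and (4) shows that $\pi(W)$ attains this bound. Indeed, if $c(0)\le\gamma$ then $\pi(W)$ never replenishes. If $c(0)>\gamma$ then it is active in $0$, and its cycle consists of exactly those $t$ for which $c(Y(t)^+)\le\gamma$. This gives equality in (5).

Finally, suppose that $WR_2>d$. Then $\pi(W)=\pi(d/R_2)$ never replenishes, and we have shown it to be optimal at charge $d/R_2$. Raising the charge leaves its cost rate unchanged and lowers that of no other policy. It therefore remains optimal. $\square$
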